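# Measuring Quantum Entropy from Canonical Purifications

Claude

*Autonomous unpublished manuscript*

## Abstract

Acharya, Issa, Shende and Wagner showed that for integral $\alpha>1$, the Rényi entropy $S_\alpha(\rho)$ of a $d$-dimensional state takes $\Theta(d^{2-2/\alpha})$ copies to estimate to fixed accuracy. Every other positive order is now known to need at least $d^{2-o(1)}$ copies, and copies of an arbitrary purification do not help. We determine how far these bounds improve when the estimator receives copies of the *canonical* purification $\mathrm{vec}(\sqrt\rho)$, such as a thermofield double state.

For each fixed $\alpha\in\{\frac32,2,\frac52,3,\dots\}$, large $d$ and small additive error $\varepsilon$, the copy complexity is
$$\Theta\left(\max\left\{\frac{d^{1-1/\alpha}}{\varepsilon^2},\ \frac{d^{2-2/\lceil\alpha\rceil}}{\varepsilon^{2/\lceil\alpha\rceil}}\right\}\right).$$
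Thus integral orders gain at most a constant factor, while half-integral orders become polynomially easier. For $\alpha=\frac12$ the complexity is $\Theta(d/\varepsilon^2)$.

For the remaining orders we take $\varepsilon$ to be a sufficiently small constant. The von Neumann entropy and all other orders $\alpha>1$ take $\Theta(d^2/\log^8 d)$ copies. By comparison, the von Neumann entropy takes $\Theta(d^2/\log^4d)$ copies of $\rho$. All other orders $0<\alpha<1$ still need $d^{1+1/\alpha}$ copies, up to logarithmic factors. The lower bounds rest on a trace-norm inequality for Gaussian mixtures of coherent states.

## 1 Introduction

We study the number of copies needed to measure the entanglement of a bipartite pure state. If $\rho$ is the reduced state of one half, the usual measures are the Rényi and von Neumann entropies
$$S_\alpha(\rho)=\frac{1}{1-\alpha}\log\operatorname{tr}\rho^\alpha\quad(\alpha>0,\ \alpha\ne1),\qquad S_1(\rho)=-\operatorname{tr}(\rho\log\rho).$$

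Acharya, Issa, Shende and Wagner [AISW17] studied the estimation of these quantities from copies of $\rho$. For integral $\alpha>1$, they proved that
$$\Theta\left(\max\left\{\frac{d^{1-1/\alpha}}{\varepsilon^2},\frac{d^{2-2/\alpha}}{\varepsilon^{2/\alpha}}\right\}\right)\tag{1}$$
copies are necessary and sufficient. Their estimators for the other orders use at least quadratically many copies. This was later shown to be unavoidable, up to logarithmic factors [Wan26].

An experimenter often holds both halves of the pure state. Without further information, the second half is of no use [CWZ24, TWZ25]. The reason is that an unknown unitary on that half can be averaged out. This argument fails when the two halves are known to be mirror images of each other. We ask how much of the picture in [AISW17] survives in that case.

### 1.1 Canonical Purifications

For a $d\times d$ matrix $X$, let $\mathrm{vec}(X)=\sum_{i,j}X_{ij}|i\rangle|j\rangle$. The *canonical purification* of $\rho$ is $\mathrm{vec}(\sqrt\rho)$. A bipartite pure state has this form exactly when its coefficient matrix is positive semidefinite, up to a global phase. Both the eigenvalues and the eigenvectors of $\rho$ remain unknown.

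The thermofield double state is the canonical purification of a Gibbs state. Positive semidefinite coefficient matrices also arise from reflection positivity, as in the ground state of the attractive Hubbard model [Lie89].

### 1.2 Organization

Sections 1.3 to 1.5 describe our results, our techniques and related work. Section 2 passes from copies to coherent states, and Section 3 collects our tools. Section 4 treats integral and half-integral orders. Section 5 proves the upper bound for the von Neumann entropy and the other orders above one. Section 6 proves the remaining lower bounds. Several lemmas are proved in the appendices.

### 1.3 Our Results

> Given independent copies of $\mathrm{vec}(\sqrt\rho)$ for an unknown $d$-dimensional state $\rho$, how many are needed to estimate $S_\alpha(\rho)$ to within $\pm\varepsilon$ with probability at least $2/3$?

We call this number $C^{\rm can}(S_\alpha,d,\varepsilon)$. Arbitrary joint measurements are allowed, and we do not consider running time. Tracing out one half of a copy gives $\rho$, so our lower bounds also hold in the model of [AISW17].

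Throughout, $\alpha$ is fixed and hidden constants may depend on it. We assume $d\ge d_0$ and $0<\varepsilon\le\varepsilon_0$, where $d_0$ and $\varepsilon_0$ depend only on $\alpha$.

**Integral $\alpha>1$.** The bound (1) remains tight in both $d$ and $\varepsilon$ (Theorem 1). This strengthens the main lower bound of [AISW17].

**Half-integral $\alpha$.** For $\alpha=\frac32,\frac52,\dots$, the complexity is (1) with $\alpha$ replaced by $\lceil\alpha\rceil$ in the second term (Theorem 1). At fixed accuracy, $S_{3/2}$ costs the same as $S_2$, $S_{5/2}$ costs the same as $S_3$, and so on. The order $\frac12$ is elementary and costs $\Theta(d/\varepsilon^2)$.

**von Neumann entropy, and other $\alpha>1$.** For fixed $\varepsilon$, the complexity is $\Theta(d^2/\log^8d)$ (Theorems 2 and 3).

**Other $\alpha<1$.** We prove a lower bound of $\Omega(d^{1+1/\alpha}/\log^8d)$ (Theorem 3). For fixed $\varepsilon$, the known upper bound from copies of $\rho$ is $O(d^{1+1/\alpha})$ [CW26, Theorem 1.1].

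At fixed small accuracy, the canonical purification therefore saves a power of $d$ exactly when $\alpha\in\{\frac12,\frac32,\frac52,\dots\}$. We do not determine the dependence on $\varepsilon$ in the last two cases, or the power of $\log d$ in the last case.

| Order $\alpha$ | Copies of $\rho$ | Copies of $\mathrm{vec}(\sqrt\rho)$ |
|---|---|---|
| $2,3,4,\dots$ | $\Theta(d^{2-2/\alpha})$ [AISW17] | $\Theta(d^{2-2/\alpha})$ |
| $\frac32,\frac52,\dots$ | $\tilde\Theta(d^2)$ [AISW17, Wan26] | $\Theta(d^{2-2/\lceil\alpha\rceil})$ |
| $\frac12$ | $\tilde\Theta(d^3)$ [CW26, Wan26] | $\Theta(d)$ |
| $1$ | $\Theta(d^2/\log^4d)$ [CGW26, Wan26] | $\Theta(d^2/\log^8d)$ |
| other $\alpha>1$ | $\tilde\Theta(d^2)$ [AISW17, Wan26] | $\Theta(d^2/\log^8d)$ |
| other $\alpha<1$ | $\tilde\Theta(d^{1+1/\alpha})$ [CW26, Wan26] | $\tilde\Theta(d^{1+1/\alpha})$ |

*Table 1. Copy complexity for a sufficiently small fixed $\varepsilon$. A tilde hides powers of $\log d$.*

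### 1.4 Our Techniques

Let $X=\sqrt\rho$. A Poisson number of copies of $\mathrm{vec}(X)$ is a coherent state of $d^2$ bosonic modes with a random global phase. Normally ordered operators then give unbiased estimates of polynomials in $X$, up to that phase. Copies of $\rho$ give access only to polynomials in $X^2$.

This has two consequences. First, $\operatorname{tr}\rho^\alpha=\operatorname{tr}X^{2\alpha}$ is a polynomial for half-integral $\alpha$. Second, polynomials of degree $L$ approximate $x^2\log x^2$ on $[0,1]$ with error $O(L^{-4})$, whereas even polynomials achieve only order $L^{-2}$. This is why the power of the logarithm doubles.

For the lower bounds, the reduction to weak Schur sampling used in [AISW17] is unavailable. The hard instance there also becomes easy. One of its two states is maximally mixed, and the canonical purification of that state is a known vector that can be tested directly.

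We instead hide random rank-one perturbations under a Gaussian Hermitian matrix. If this matrix has amplitude $t\le1$ in each mode, we show that the $k$th moment of the perturbation affects the quantum state only through a factor $t^{\lceil k/2\rceil}$ (Lemma 5). Rounding up this exponent is what produces $\lceil\alpha\rceil$ in Theorem 1.

### 1.5 Related Work

#### 1.5.1 Entropy of Discrete Distributions

Polynomial approximation for upper bounds, paired with moment matching for lower bounds, is the standard approach to non-smooth functionals [CL11, JVHW15, WY16]. Lemma 5 is a quantum counterpart of the Hermite expansion of Gaussian mixtures in [CL11]. The special role of integral Rényi orders appears in [AOST17]. The device of adding one large eigenvalue when $\alpha<1$ is taken from [AOST17, AISW17].

#### 1.5.2 Entropy of Mixed States

Nearly quadratic lower bounds were proved by Fanizza, O'Donnell and Wadhwa [FOW26] and by Wang [Wan26]. We follow Wang in encoding matched moments along Haar-random directions. Chen and Wang [CW26] gave nearly optimal estimators for non-integral orders.

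Chen, Gao and Wang [CGW26] gave the optimal von Neumann entropy estimator, using an unbiased estimate of a polynomial of high degree. Section 5 follows that plan. The count of permutations in Lemma 4(ii) also appears in their variance analysis.

#### 1.5.3 Access to Purifications

Chen, Wang and Zhang [CWZ24] proved that unspecified purifications do not help in testing mixed states. Tang, Wright and Zhandry [TWZ25] gave a channel that produces copies of a random purification from copies of $\rho$.

The canonical purification is the matrix analogue of the coherent sample $\sum_i\sqrt{p_i}|i\rangle$ of a distribution [AT03]. The power of such samples in property testing is studied in [JMSW24]. Query access to a circuit that prepares a purification [GL20] is a different resource, which we do not consider.

## 2 Quantum Measurements and Coherent States

For a $d\times d$ complex matrix $Z$, the *coherent state* is
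$$|Z\rangle=e^{-\|Z\|_F^2/2}\bigoplus_{k\ge0}\frac{\mathrm{vec}(Z)^{\otimes k}}{\sqrt{k!}}.$$
Throughout, $W$ is a $d\times d$ matrix of independent standard complex Gaussians. We use the following standard facts [W+12].

- The annihilation operators satisfy $\mathsf a_{ij}|Z\rangle=Z_{ij}|Z\rangle$.
- For each $Z'$, a displacement unitary maps every $|Z\rangle$ to $|Z+Z'\rangle$, up to a phase.
- Beam splitters map $|\sqrt r\,Z\rangle$ to $|Z\rangle^{\otimes r}$.
- Heterodyne measurement of $|Z\rangle$ returns a sample of $Z+W$.

The next two lemmas relate coherent states to copy complexity.

**Lemma 1.** *Suppose a measurement on $r$ copies of $|\sqrt n\,e^{i\phi}\sqrt\rho\rangle$ estimates $S_\alpha(\rho)$ to within $\pm\varepsilon$ with probability at least $0.9$, for every $\rho$ and every unknown phase $\phi$. Then $C^{\rm can}(S_\alpha,d,\varepsilon)\le100rn$.*

*Proof.* Averaged over a uniform $\phi$, the state $|\sqrt{rn}\,e^{i\phi}\sqrt\rho\rangle$ consists of a $\mathrm{Poisson}(rn)$ number of copies of $\mathrm{vec}(\sqrt\rho)$. This number exceeds $100rn$ with probability at most $0.01$. Prepare the averaged state and split it into $r$ parts. ∎

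**Lemma 2** (Le Cam's method). *Let $Z_0,Z_1$ be random Hermitian matrices with*
$$\big\|\mathbb E|Z_0\rangle\langle Z_0|-\mathbb E|Z_1\rangle\langle Z_1|\big\|_1\le0.1.$$
*Let $\lambda\ge400$, and let $I_0,I_1\subset\mathbb R$ be at distance more than $2\varepsilon$. Suppose that for each $b\in\{0,1\}$, with probability at least $0.95$,*
$$Z_b\succeq0,\qquad\operatorname{tr}Z_b^2\ge\lambda,\qquad S_\alpha\big(Z_b^2/\operatorname{tr}Z_b^2\big)\in I_b.$$
*Then $C^{\rm can}(S_\alpha,d,\varepsilon)>\lambda/2$.*

*Proof.* Measure the particle number of $|Z_b\rangle$. On the stated event, Chebyshev's inequality shows that with probability at least $0.99$ we obtain at least $\lambda/2$ copies of the canonical purification of $Z_b^2/\operatorname{tr}Z_b^2$. An estimator using at most $\lambda/2$ copies would identify $b$ with probability at least $0.95\cdot0.99\cdot\frac23>0.6$. For uniform $b$, no measurement succeeds with probability above $\frac12+\frac{0.1}{4}$. ∎

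## 3 Preliminaries

Write $X=\sqrt\rho$, with eigenvalues $x_1\ge\dots\ge x_d$. Logarithms are natural unless indicated, and the norm $\|\cdot\|$ of a matrix is its operator norm.

### 3.1 Power Sums, Random Matrices and Polynomials

Let $M_\beta=\operatorname{tr}\rho^\beta$ for $\beta>0$, and let $M_0=d$. The function $\log M_\beta$ is convex for $\beta>0$, and $M_1=1$. For $\beta\ge\alpha$ we also have $M_\beta\le M_\alpha^{\beta/\alpha}$. Hence, for $\alpha,\beta,\beta'\ge1$ and $0\le r\le\alpha$,
$$M_\alpha\ge d^{1-\alpha},\qquad M_\beta M_{\beta'}\le M_{\beta+\beta'-1},\qquad M_{2\alpha-r}\le d^{r(1-1/\alpha)}M_\alpha^2.\tag{2}$$
For $\alpha\ne1$, estimating $M_\alpha$ with relative error at most a small constant times $\varepsilon$ gives a $\pm\varepsilon$ estimate of $S_\alpha$.

Let $\mathcal H$ be the real space of $d\times d$ Hermitian matrices, with inner product $\operatorname{tr}(YY')$. Let $g$ be a standard Gaussian vector in $\mathcal H$. Let $v_1,\dots,v_R$ be independent uniform unit vectors in $\mathbb C^d$, with $R\le d$. We use three standard facts [BS10, Ver12].

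- **(R1)** With probability $1-o(1)$, both $\|W\|$ and $\|g\|$ are at most $3\sqrt d$.
- **(R2)** Every fixed moment of $\|g\|/\sqrt d$ and of $\|\sum_lv_lv_l^\dagger\|$ is $O(1)$.
- **(R3)** If $R=\lfloor\gamma d\rfloor$ with $\gamma\in(0,1)$ fixed, then with probability $1-o(1)$ the Gram matrix of the $v_l$ has spectrum in $[1-3\sqrt\gamma,1+3\sqrt\gamma]$.

Given an interval $[y,y']$, define $\varrho(z)\ge1$ by
$$\varrho(z)+\varrho(z)^{-1}=\frac{2(|z-y|+|z-y'|)}{y'-y}.$$
The level sets of $\varrho$ are ellipses with foci $y,y'$. We use two theorems of Bernstein [DL93, Tre13].

- **(B1)** A polynomial of degree at most $L$ that is bounded by $H$ on the interval has modulus at most $H\varrho(z)^L$ at $z$.
- **(B2)** If a function is analytic and bounded by $H$ inside the ellipse $\varrho=\varrho_0$, its $j$th Chebyshev coefficient has modulus at most $2H\varrho_0^{-j}$.

### 3.2 Proving Upper Bounds

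Let $F(A,B)$ be a polynomial in the entries of two $d\times d$ matrices. Put $W'=W/\sqrt n$ and
$$V_F(Z)=\mathbb E\big|F(Z+W',Z^\dagger)-F(Z,Z^\dagger)\big|^2+\mathbb E\big|F(Z,Z^\dagger+W')-F(Z,Z^\dagger)\big|^2.$$

**Lemma 3.** *For every $\delta>0$, there is a measurement on two copies of $|\sqrt nZ\rangle$ whose output $\hat F\in\mathbb C$ satisfies*
$$\mathbb E|\hat F-F(Z,Z^\dagger)|^2\le V_F(Z)+\delta\qquad\text{whenever }\|Z\|_F\le1.$$

We take $\delta$ negligibly small and omit it from now on. For a real polynomial $p$, define $F_p$ by extending linearly the rule
$$x^k\longmapsto\operatorname{tr}(\underbrace{ABAB\cdots}_{k\text{ letters}}).$$
Let $Z=e^{i\phi}X$. Then $F_p(Z,Z^\dagger)$ equals $\operatorname{tr}p(X)$ if $p$ is even, and $e^{i\phi}\operatorname{tr}p(X)$ if $p$ is odd. In either case, the invariance of $W$ under phases and unitary conjugation lets us compute $V_{F_p}(Z)$ with $\phi=0$ and $X$ diagonal. We denote this value by $V_p$.

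**Lemma 4.** *For $j\ge1$ and $c:[d]^j\to\mathbb C$, let*
$$T=\sum_{i_1,\dots,i_j}c(i_1,\dots,i_j)\,W_{i_1i_2}W_{i_2i_3}\cdots W_{i_ji_1}.$$

*(i) We have $\mathbb E|T|^2\le j!\sum_i|c(i)|^2$.*

*(ii) If $|c(i)|\le a_{i_1}\cdots a_{i_j}$ for a nonnegative vector $a$, then $\mathbb E|T|^2\le j\big(\|a\|_2^2+j\|a\|_\infty^2\big)^j$.*

Lemmas 3 and 4 are proved in Appendix A.

### 3.3 Proving Lower Bounds

Our main tool is the following inequality, proved in Appendix B.

**Lemma 5.** *Let $0<t\le1$. For $u\in\mathcal H$, let $\omega(u)=\mathbb E_g|t(g+u)\rangle\langle t(g+u)|$. Let $\mu$ be a finite signed measure on $\mathcal H$ with compact support, and let $\mu_k=\int u^{\otimes k}d\mu(u)$. Then*
$$\Big\|\int\omega(u)\,d\mu(u)\Big\|_1\le\sum_{k\ge0}2^k\,t^{\lceil k/2\rceil}\,\frac{\|\mu_k\|_2}{\sqrt{k!}},$$
*where $\|\mu_k\|_2$ is the Euclidean norm on $\mathcal H^{\otimes k}$.*

Given nonnegative random variables $\theta_0,\theta_1$, define
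$$Y_b=4I+\frac g{\sqrt d}+\sum_{l=1}^R\theta_{b,l}\,v_lv_l^\dagger,\qquad Z_b=t\sqrt d\,Y_b.\tag{3}$$
Here the $\theta_{b,l}$ are distributed as $\theta_b$, and all the random variables are independent. By (R1), with probability $1-o(1)$ we have $I\preceq4I+g/\sqrt d\preceq7I$. On this event $Y_b\succeq I$ and $\operatorname{tr}Z_b^2\ge t^2d^2$.

**Lemma 6.** *Let $m\ge1$ be an integer and let $\Lambda\ge1$. Suppose $\theta_0,\theta_1\in[0,\Lambda]$ have equal moments up to order $2m-2$. If $0<t\le1/(8\Lambda^2)$, then*
$$\big\|\mathbb E|Z_0\rangle\langle Z_0|-\mathbb E|Z_1\rangle\langle Z_1|\big\|_1\le4R\,(4\Lambda^2t)^m.$$

*Proof.* Change the laws of the $R$ weights one at a time. At each step, condition on the other $R-1$ rank-one terms. These terms and $4I$ act as a displacement, which preserves the trace norm.

We may therefore apply Lemma 5, with $\mu$ the difference between the laws of $\sqrt d\,\theta_0vv^\dagger$ and $\sqrt d\,\theta_1vv^\dagger$. Put $\Delta_k=\mathbb E\theta_0^k-\mathbb E\theta_1^k$. For independent uniform unit vectors $v,v'$,
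$$\|\mu_k\|_2^2=d^k\Delta_k^2\,\mathbb E|\langle v,v'\rangle|^{2k}=\frac{d^k\,k!\,\Delta_k^2}{d(d+1)\cdots(d+k-1)}\le k!\,\Delta_k^2.$$
We have $\Delta_k=0$ for $k\le2m-2$, and $|\Delta_k|\le\Lambda^k$ for all $k$. So one step costs at most
$$\sum_{k\ge2m-1}(2\Lambda)^kt^{\lceil k/2\rceil}\le2\sum_{j\ge m}(4\Lambda^2t)^j\le4(4\Lambda^2t)^m.\qquad∎$$

## 4 Measuring $S_\alpha(\rho)$ for Integral and Half-Integral $\alpha$

**Theorem 1.** *Let $\alpha\in\{\frac32,2,\frac52,\dots\}$ and $m=\lceil\alpha\rceil$. For $d\ge d_0(\alpha)$ and $0<\varepsilon\le\varepsilon_0(\alpha)$,*
$$C^{\rm can}(S_\alpha,d,\varepsilon)=\Theta(\max\{N_1,N_2\}),\qquad N_1=\frac{d^{1-1/\alpha}}{\varepsilon^2},\quad N_2=\frac{d^{2-2/m}}{\varepsilon^{2/m}},$$
*with constants depending only on $\alpha$. For large $d$ and small $\varepsilon$, we also have $C^{\rm can}(S_{1/2},d,\varepsilon)=\Theta(d/\varepsilon^2)$.*

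Let $k=2\alpha$. We assume $k\ge3$ until Section 4.3.

### 4.1 Achievability

> **Algorithm 1.**
>
> **Input:** two copies of $|\sqrt n\,e^{i\phi}X\rangle$.
>
> 1. Apply Lemma 3 to $F_p$ with $p(x)=x^k$, obtaining $\hat F$.
> 2. Output $\frac1{1-\alpha}\log|\hat F|$.

The quantity estimated by $\hat F$ has modulus $\operatorname{tr}X^k=M_\alpha$. The upper bound thus follows from Lemma 1, Markov's inequality and the next lemma, with $K$ a large constant.

**Lemma 7.** *Let $p(x)=x^k$ and $K\ge1$. If $n\ge K\max\{N_1,N_2\}$, then $V_p=O(\varepsilon^2M_\alpha^2/K)$.*

*Proof.* Each of the two differences in $V_p$ is a sum of fewer than $2^m$ terms of the form
$$n^{-j/2}\operatorname{tr}(X^{r_1}WX^{r_2}W\cdots X^{r_j}W),\qquad j\ge1,\quad r_1+\dots+r_j=k-j.$$
By Lemma 4(i), such a term has second moment at most $j!\,n^{-j}\prod_lM_{r_l}$.

The letters replaced by $W$ are either all $A$'s or all $B$'s. Equal letters are cyclically adjacent only when $k$ is odd, and then only the first and last $A$. So at most one $r_l$ is zero.

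**Case 1: no $r_l$ is zero.** Then $1\le j\le\alpha$, and (2) gives
$$n^{-j}\prod_lM_{r_l}\le n^{-j}M_{k-2j+1}.$$
The right side is log-convex in the real variable $j$, so it suffices to bound it at the endpoints.

At $j=1$, it is at most $d^{1-1/\alpha}M_\alpha^2/n\le\varepsilon^2M_\alpha^2/K$.

At $j=\alpha$, it equals $n^{-\alpha}\le d^{2\alpha-2}M_\alpha^2/n^\alpha$. This is at most $\varepsilon^2M_\alpha^2/K$ provided $n\ge Kd^2/(d\varepsilon)^{2/\alpha}$. If $d\varepsilon\ge1$, then $d^2/(d\varepsilon)^{2/\alpha}\le N_2$. Otherwise $d^2/(d\varepsilon)^{2/\alpha}\le\varepsilon^{-2}\le N_1$.

**Case 2: one $r_l$ is zero.** Then $k=2m-1$ and $2\le j\le m$, and (2) gives
$$n^{-j}\prod_lM_{r_l}\le d\,n^{-j}M_{k-2j+2}.$$
Again it suffices to check the endpoints.

At $j=m$, the right side is $d/n^m\le d^{2m-2}M_\alpha^2/n^m\le\varepsilon^2M_\alpha^2/K$.

It remains to consider $j=2$ with $m\ge3$. By (2), the right side is at most $d^{3-2/\alpha}M_\alpha^2/n^2$. With $\vartheta=m/(2m-2)$,
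$$\frac nK\ge N_2^{\vartheta}N_1^{1-\vartheta}=\frac1\varepsilon\,d^{\,1+\frac{(m-2)(2m-3)}{(2m-2)(2m-1)}}\ge\frac1\varepsilon\,d^{\,1+\frac{2m-5}{2(2m-1)}}=\frac{d^{3/2-1/\alpha}}\varepsilon.$$
Here we used $(m-2)(2m-3)\ge(m-1)(2m-5)$. This gives the required bound. ∎

### 4.2 Converse

**The term $N_1$.** For $u\in[1,2]$, let $\rho_u$ be diagonal, with first entry $q=ud^{1/\alpha-1}$ and all other entries $(1-q)/(d-1)$. Then
$$d^{\alpha-1}\operatorname{tr}\rho_u^\alpha=u^\alpha+(1-q)^\alpha\Big(\frac d{d-1}\Big)^{\alpha-1}.$$
For large $d$, this is $\Theta(1)$ and its derivative in $u$ is at least $\frac12$. So for a suitable constant $K$, the entropies at $u=1$ and $u=1+K\varepsilon$ differ by more than $2\varepsilon$.

The two canonical purifications have inner product $1-O(\varepsilon^2d^{1/\alpha-1})$. Distinguishing them takes $\Omega(N_1)$ copies.

**The term $N_2$.** We may assume $d\varepsilon\ge1$, since otherwise $N_2\le\varepsilon^{-2}\le N_1$.

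Let $\theta_b$ be a $\mathrm{Bin}(k,\frac12)$ variable conditioned to have parity $b$. By the finite difference formula, $\theta_0$ and $\theta_1$ have equal moments up to order $k-1\ge2m-2$. Their $k$th moments differ in absolute value by $k!/2^{k-1}\ge1$.

Use (3) with $R=\lceil K\varepsilon d\rceil$, where $K$ is a large constant and $\varepsilon_0\le1/K$. Thus $K\le R\le d$.

Expand $\operatorname{tr}Y_b^k$ as a polynomial in the weights. Only the monomials $\theta_{b,l}^k$ have expectations that depend on $b$, and each has coefficient one. The same expansion of $\operatorname{tr}Y_b^2$ has no such monomial, because $k\ge3$. Hence
$$\big|\mathbb E\operatorname{tr}Y_0^k-\mathbb E\operatorname{tr}Y_1^k\big|\ge R,\qquad\mathbb E\operatorname{tr}Y_0^2=\mathbb E\operatorname{tr}Y_1^2.\tag{4}$$

We next bound the fluctuations. Let $r\in\{2,k\}$. Removing one rank-one term changes $\operatorname{tr}Y_b^r$ by at most $rk(\|Y_b\|+k)^{r-1}$. The gradient of $\operatorname{tr}Y_b^r$ in $g$ is $rY_b^{r-1}/\sqrt d$, whose Frobenius norm is at most $r\|Y_b\|^{r-1}$. The Efron–Stein and Gaussian Poincaré inequalities [BLM13], together with (R2), give
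$$\operatorname{Var}(\operatorname{tr}Y_b^r)=O(R).$$
Since $Y_b\succeq I$ with high probability, this bound and (R2) also give $\mathbb E\operatorname{tr}Y_b^r=\Theta(d)$. These constants do not depend on $K$.

When $Y_b\succeq I$, the entropy of $Y_b^2/\operatorname{tr}Y_b^2$ is
$$\frac{\log\operatorname{tr}Y_b^k-\alpha\log\operatorname{tr}Y_b^2}{1-\alpha}.$$
By Chebyshev's inequality, with probability at least $0.97$ we have $Y_b\succeq I$ and this entropy is within $O(\sqrt R/d)$ of a deterministic value. By (4), the values for $b=0$ and $b=1$ differ by $\Omega(R/d)$. For large $K$, the two ranges are therefore more than $2\varepsilon$ apart.

Finally, take $\Lambda=k$ and $t=cR^{-1/m}$, with $c$ a small constant. The bound in Lemma 6 is then at most $0.1$. Since $m\ge2$, we have $t^2d^2\ge c^2d\ge400$ for large $d$. Lemma 2 gives
$$C^{\rm can}(S_\alpha,d,\varepsilon)>\frac{t^2d^2}2=\Omega\Big(\frac{d^2}{(\varepsilon d)^{2/m}}\Big)=\Omega(N_2).$$

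### 4.3 The Order $\alpha=1/2$

Projecting one copy onto $\mathrm{vec}(I)/\sqrt d$ succeeds with probability
$$\frac{(\operatorname{tr}X)^2}d=\frac{e^{S_{1/2}(\rho)}}d\ge\frac1d.$$
So $O(d/\varepsilon^2)$ repetitions suffice.

For the converse, let $X_u$ be nonnegative and diagonal, with $d-1$ entries equal to $u/d$ and with $\|X_u\|_F=1$. On $u\in[1,2]$, its trace is $\Theta(1)$ and has derivative $1-O(1/d)$. For a suitable constant $K$, the values $u=1$ and $u=1+K\varepsilon$ give entropies more than $2\varepsilon$ apart. The two states have inner product $1-O(\varepsilon^2/d)$, so $\Omega(d/\varepsilon^2)$ copies are needed. This completes the proof of Theorem 1. ∎

## 5 von Neumann Entropy and General $\alpha>1$

**Theorem 2.** *For fixed $\alpha\ge1$ and fixed $\varepsilon>0$,*
$$C^{\rm can}(S_\alpha,d,\varepsilon)=O\big(d^2/\log^8d\big),$$
*with a constant depending on $\alpha$ and $\varepsilon$.*

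From now on, let
$$f(x)=x^{2\alpha}\quad(\alpha\ne1),\qquad f(x)=-x^2\log x^2\quad(\alpha=1).$$
Thus $\operatorname{tr}f(X)$ equals $M_\alpha$ or $S_1(\rho)$, respectively. Since $M_1=1$, in both cases it suffices to estimate $\operatorname{tr}f(X)$ to within a sufficiently small constant times $M_\alpha$.

We use a polynomial for the small eigenvalues and a plug-in estimate for the large ones. We need two lemmas, proved in Section 5.2 and Appendix C respectively.

**Lemma 8.** *Let $d^{-1/2}\le s\le1$ and $n\ge32/s^4$. Let $p$ be an even or odd real polynomial of degree at most $1/s^2$. If $|p|\le H$ on the rectangle*
$$\mathcal R_s=\{\zeta:|\operatorname{Re}\zeta|\le2,\ |\operatorname{Im}\zeta|\le s\},$$
*then $V_p\le15\,dH^2$.*

**Lemma 9.** *For every integer $L\ge1$, there is a real polynomial $Q$ of degree at most $L$ with $|Q-f|=O(L^{-4\alpha})$ on $[0,1]$.*

### 5.1 Proof of Theorem 2 using Lemmas 8 and 9

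Let $\kappa>0$ be a small constant depending on $\alpha$ and $\varepsilon$. Set
$$L=\Big\lfloor\frac{\log d}{20}\Big\rfloor,\qquad\sigma=\frac{\kappa L^2}{\sqrt d},\qquad s=\frac\sigma8,\qquad n=\Big\lceil\frac{32}{s^4}\Big\rceil,\qquad\ell=d^{-\frac12+\frac1{20\alpha}}.$$
Then $n=\Theta(d^2/\log^8d)$. For large $d$ we have $d^{-1/2}\le s\le\sigma\le\ell\le1$. Split $f$ into
$$f_{\rm lo}(x)=f(x)e^{-x^2/\ell^2},\qquad f_{\rm hi}=f-f_{\rm lo}.$$

**Constructing the polynomial.** Take $Q$ from Lemma 9. Put $w=\zeta/\sqrt{\zeta^2+\sigma^2}$ and
$$\Psi(\zeta)=\begin{cases}(\zeta^2+\sigma^2)^\alpha\,Q(w),&\alpha>1,\\(\zeta^2+\sigma^2)\,Q(w)-\zeta^2\log(\zeta^2+\sigma^2),&\alpha=1.\end{cases}$$
For real $\zeta=x\ge0$, replacing $Q$ by $f$ in this formula gives exactly $f(x)$. Hence
$$|\Psi(x)-f(x)|\le C_\alpha L^{-4\alpha}(x^2+\sigma^2)^\alpha\qquad(x\ge0).\tag{5}$$

On the strip $|\operatorname{Im}\zeta|\le4s=\sigma/2$,
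$$\operatorname{Re}(\zeta^2+\sigma^2)\ge(\operatorname{Re}\zeta)^2+\tfrac34\sigma^2\ge|\zeta|^2.$$
So $\Psi$ is analytic on the strip, and $|w|\le1$ there. By (B1), $|Q(w)|=O(6^L)=O(d^{0.09})$.

On the same strip, $|e^{-\zeta^2/\ell^2}|\,|\zeta^2+\sigma^2|^\alpha=O(\ell^{2\alpha})=O(d^{0.1-\alpha})$. For $\alpha=1$, the logarithmic term times $e^{-\zeta^2/\ell^2}$ is $O(\ell^2\log d)$. Therefore $\Phi(\zeta)=e^{-\zeta^2/\ell^2}\Psi(\zeta)$ is $O(d^{0.19-\alpha})$ on the strip.

Let $p$ be the Chebyshev series of $\Phi$ on $[-3,3]$, truncated at degree $\lfloor1/s^2\rfloor$. Consider the ellipses with foci $\pm3$ and semi-minor axes $4s$ and $2s$. The first lies in the strip, and the second contains $\mathcal R_s$. For small $s$, their parameters $\varrho$ have ratio at least $e^{s/2}$. By (B1) and (B2),
$$\sup_{\mathcal R_s}|p-\Phi|=O\big(d^{0.19-\alpha}s^{-1}e^{-1/(2s)}\big)=o(d^{-\alpha}).\tag{6}$$
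In particular, the even and odd parts $p_{\rm e},p_{\rm o}$ of $p$ are bounded on $\mathcal R_s$ by some $H=O(d^{0.19-\alpha})$.

> **Algorithm 2.**
>
> **Input:** five copies of $|\sqrt n\,e^{i\phi}X\rangle$.
>
> 1. Apply Lemma 3 to $F_{p_{\rm e}}$ and $F_{p_{\rm o}}$, obtaining $\hat F_{\rm e}$ and $\hat F_{\rm o}$.
> 2. Apply heterodyne measurement to the last copy and rescale, obtaining $\hat Z=e^{i\phi}X+W/\sqrt n$.
> 3. Let $\hat x_1\ge\dots\ge\hat x_d$ be the singular values of $\hat Z$, and let $\hat\phi=\arg\operatorname{tr}\hat Z$.
> 4. Estimate $\operatorname{tr}f(X)$ by $\operatorname{Re}\big(\hat F_{\rm e}+e^{-i\hat\phi}\hat F_{\rm o}\big)+\sum_if_{\rm hi}(\hat x_i)$.

**Bounding the bias.** By (5), (6) and $M_\alpha\ge d^{1-\alpha}$,
$$|\operatorname{tr}p(X)-\operatorname{tr}f_{\rm lo}(X)|\le C'_\alpha L^{-4\alpha}(M_\alpha+d\sigma^{2\alpha})+o(d^{1-\alpha})\le\big(C'_\alpha\kappa^{2\alpha}+o(1)\big)M_\alpha.$$

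**Bounding the variance.** By Lemma 8, both $\hat F_{\rm e}$ and $\hat F_{\rm o}$ have root-mean-square error $O(\sqrt d\,H)=O(d^{0.69-\alpha})$. This is $o(M_\alpha)$.

**The phase.** We have $\operatorname{tr}X\ge1$, and the noise in $\operatorname{tr}\hat Z$ has variance $d/n$. So $|e^{i\hat\phi}-e^{i\phi}|\le d^{-0.4}$ with probability $1-o(1)$. Since $|\operatorname{tr}p_{\rm o}(X)|\le dH$, the resulting error is $O(d^{0.79-\alpha})=o(M_\alpha)$.

**The plug-in term.** Let $\eta=3\sqrt{d/n}=\Theta(L^4/\sqrt d)$. By (R1) and Weyl's inequality, with probability $1-o(1)$ we have $|\hat x_i-x_i|\le\eta$ for all $i$.

Since $1-e^{-x^2/\ell^2}\le x/\ell$, we have $|f_{\rm hi}'(x)|=O(x^{2\alpha}/\ell)$ for $\alpha>1$. For $\alpha=1$ the bound is $O(x^2(1+|\log x|)/\ell)$. Both bounds increase with $x$, so
$$\sum_i|f_{\rm hi}(\hat x_i)-f_{\rm hi}(x_i)|=O\Big(\frac{\eta\log d}\ell\sum_i(x_i+\eta)^{2\alpha}\Big)\le d^{-\frac1{20\alpha}}(\log d)^{O(1)}M_\alpha.$$

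With probability $1-o(1)$, uniformly in $\rho$ and $\phi$, the total error is thus at most $(C'_\alpha\kappa^{2\alpha}+o(1))M_\alpha$. Choosing $\kappa$ small and applying Lemma 1 proves the theorem. ∎

### 5.2 Proof of Lemma 8

Take $X$ diagonal. For $(A,B)$ near $(X,X)$,
$$F_p(A,B)=\frac1{2\pi i}\oint_{\partial\mathcal R_s}p(\zeta)\operatorname{tr}\big[(\zeta+A)(\zeta^2-BA)^{-1}\big]\,d\zeta.\tag{7}$$
Indeed, all poles lie inside $\mathcal R_s$, so the contour can be enlarged and the trace expanded at infinity. The coefficient of $\zeta^{-k-1}$ in that expansion is the trace of the alternating word of length $k$.

Let $G=(\zeta^2-X^2)^{-1}$. On the contour, both $|\zeta-x_i|$ and $|\zeta+x_i|$ are at least $s$, and one of them is at least $x_i$. Define
$$a_i=\min\Big\{\frac{x_i}{s^2},\frac1s\Big\}+\frac1{s^2\sqrt d}.$$
Then
$$|x_iG_{ii}|\le a_i,\qquad|G_{ii}|\le\sqrt d\,a_i,\qquad|(\zeta+x_i)G_{ii}|\le\frac1s\le\sqrt d.\tag{8}$$
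Also $\|a\|_2\le2/s^2$ and $\|a\|_\infty\le2/s$.

We now expand the trace in (7) in powers of $W'$. At $(A,B)=(X,X+W')$, the part of degree $j\ge1$ is
$$\operatorname{tr}\big[(\zeta+X)G(W'XG)^j\big].$$
At $(A,B)=(X+W',X)$, it is
$$\operatorname{tr}\big[(\zeta+X)G(XW'G)^j\big]+\operatorname{tr}\big[W'G(XW'G)^{j-1}\big].$$
By (8), each of these has the form in Lemma 4, with coefficients at most $2\sqrt d\,n^{-j/2}\prod_la_{i_l}$. The contour has length at most $12$. After integration, the coefficients are therefore at most $4H\sqrt d\,n^{-j/2}\prod_la_{i_l}$.

Since $F_p$ is a polynomial, the integrated expansion holds for all $W$ and stops at $j\le1/s^2$. For such $j$, we have $\|a\|_2^2+j\|a\|_\infty^2\le8/s^4\le n/4$. Parts of different degrees are orthogonal, so Lemma 4(ii) gives
$$V_p\le2\cdot16\,dH^2\sum_{j\ge1}j4^{-j}\le15\,dH^2.\qquad∎$$

## 6 Lower Bounds for the Remaining Orders

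**Theorem 3.** *Let $\alpha>0$, and suppose that $\alpha=1$ or that $2\alpha$ is not an integer. There is $\varepsilon_0(\alpha)>0$ such that, for $\varepsilon\le\varepsilon_0(\alpha)$ and large $d$,*
$$C^{\rm can}(S_\alpha,d,\varepsilon)=\begin{cases}\Omega\big(d^2/\log^8d\big),&\alpha\ge1,\\\Omega\big(d^{1+1/\alpha}/\log^8d\big),&\alpha<1.\end{cases}$$

Fix an integer $r>2\alpha+2$. The following lemma is proved in Appendix D.

**Lemma 10.** *For $\alpha$ as in Theorem 3, there is $c>0$ with the following property. For every large integer $L$, there are random variables $\xi_0,\xi_1\in[0,L^2]$ with equal moments up to order $L$, such that*
$$\mathbb E\xi_0^r\le1,\qquad\mathbb E\xi_1^r\le1,\qquad\mathbb Ef(\xi_0)-\mathbb Ef(\xi_1)\ge c.$$

Write $f_b=\mathbb Ef(\xi_b)$, and let $\nu=\mathbb E\xi_b^2$ be the common second moment. Then $|f_b|=O(1)$ and $\nu\le1$. Moreover, $\nu$ is bounded below by a positive constant. To see this, choose $C$ with $|f(x)|\le\frac c8(1+x^r)+Cx^2$ on $[0,\infty)$. Taking expectations gives $c\le c/2+2C\nu$.

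Let $\gamma,\beta\in(0,\frac19)$ be constants to be chosen. Use (3) with
$$m=\lceil2\log_2d\rceil,\quad L=2m,\quad R=\lfloor\gamma d\rfloor,\quad\theta_b=\frac{\xi_b}\beta,\quad\Lambda=\frac{L^2}\beta,\quad t=\frac1{8\Lambda^2}.$$
Then $t^2=\Theta(1/\log^8d)$. By Lemma 6,
$$\big\|\mathbb E|Z_0\rangle\langle Z_0|-\mathbb E|Z_1\rangle\langle Z_1|\big\|_1\le4d\,2^{-m}\le4/d.\tag{9}$$
It remains to separate the entropies.

**Lemma 11.** *For every $\kappa>0$, the constants $\gamma,\beta$ can be chosen so that the following holds for large $d$. For each $b$, with probability at least $0.95$,*
$$Y_b\succeq I,\qquad\Big|\frac{\operatorname{tr}(\beta Y_b)^2}R-\nu\Big|\le\kappa,\qquad\Big|\frac{\operatorname{tr}f(\beta Y_b)}R-f_b\Big|\le\kappa.$$

*Proof.* Write $\xi_{b,l}=\beta\theta_{b,l}$, and work on the events in (R1) and (R3). By Weyl's inequalities, $R$ eigenvalues of $\beta Y_b$ can be matched with the $\xi_{b,l}$, with errors at most $3\sqrt\gamma\,\xi_{b,l}+7\beta$. The other eigenvalues lie in $[0,7\beta]$.

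Let $h$ be $x^2$ or $f$. Then $h$ is continuous, $h(0)=0$, and $h(x)=o(x^r)$ as $x\to\infty$. Put $\kappa'=\kappa/200$. Choose $\gamma$ so small that, for both functions $h$ and all $x,x'\ge0$,
$$|x'-x|\le7\sqrt\gamma\,(1+x)\quad\Longrightarrow\quad|h(x')-h(x)|\le\kappa'(1+x^r).$$
Then choose $\beta\le\sqrt\gamma$ so small that $|h|\le\kappa'\gamma/2$ on $[0,7\beta]$. It follows that
$$\Big|\operatorname{tr}h(\beta Y_b)-\sum_lh(\xi_{b,l})\Big|\le\kappa'\Big(2R+\sum_l\xi_{b,l}^r\Big).$$
By Markov's inequality, the right side is at most $102\kappa'R$ with probability at least $0.99$.

Finally, $|h(\xi_{b,l})|\le(\log d)^{O(1)}$. By Chebyshev's inequality, $R^{-1}\sum_lh(\xi_{b,l})$ is within $\kappa'$ of its mean with probability $1-o(1)$. ∎

### 6.1 Proof of Theorem 3 for $\alpha\ge1$

Let $\rho_b=Y_b^2/\operatorname{tr}Y_b^2$. On the event in Lemma 11,
$$\operatorname{tr}\rho_b^\alpha=R^{1-\alpha}\Big(\frac{f_b}{\nu^\alpha}+O(\kappa)\Big)\quad(\alpha>1),\qquad S_1(\rho_b)=\log(R\nu)+\frac{f_b}\nu+O(\kappa)\quad(\alpha=1).$$
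Recall that $f_0-f_1\ge c$, $|f_b|=O(1)$ and $\nu=\Theta(1)$. For small $\kappa$, the two ranges of entropies are therefore separated by a positive constant. By (9), Lemma 2 applies with $\lambda=t^2d^2=\Theta(d^2/\log^8d)$. ∎

### 6.2 Proof of Theorem 3 for $\alpha<1$

We work in dimension $d+1$ and add one large eigenvalue:
$$Z_b'=\frac{t\sqrt d}\beta\Big(R^{1/(2\alpha)}\oplus\beta Y_b\Big).$$
The state $|Z'_b\rangle$ is the tensor product of $|Z_b\rangle$ with a fixed state, so (9) still holds.

Let $\rho'_b=Z_b'^2/\operatorname{tr}Z_b'^2$. Since $R=o(R^{1/\alpha})$, on the event in Lemma 11 we have
$$\operatorname{tr}(\rho'_b)^\alpha=\frac{R+\operatorname{tr}f(\beta Y_b)}{\big(R^{1/\alpha}+\operatorname{tr}(\beta Y_b)^2\big)^\alpha}=1+f_b+O(\kappa)+o(1).$$
For small $\kappa$, the entropies are again separated by a positive constant. Lemma 2 applies with $\lambda=t^2dR^{1/\alpha}=\Theta(d^{1+1/\alpha}/\log^8d)$. ∎

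## A Proofs of Lemmas 3 and 4

*Proof of Lemma 3.* In $F$, substitute $\mathsf a_{ij}/\sqrt n$ for $A_{ij}$ and $\mathsf a_{ji}^\dagger/\sqrt n$ for $B_{ij}$, placing all creation operators on the left. Call the resulting operator $O$. Put $\psi=|\sqrt nZ\rangle$ and $z=F(Z,Z^\dagger)$.

On $\psi$, the annihilation operators act as scalars. Displacing $\psi$ to the vacuum therefore maps $(O-z)\psi$ to
$$\big(F(Z,Z^\dagger+\mathsf a^\dagger/\sqrt n)-z\big)|0\rangle.$$
For any polynomial $P$, we have $\|P(\mathsf a^\dagger)|0\rangle\|^2=\mathbb E|P(W)|^2$, because on both sides the monomials are orthogonal with the same norms. So $\|(O-z)\psi\|^2$ is the second term of $V_F(Z)$. The same argument shows that $\|(O^\dagger-\bar z)\psi\|^2$ is the first term.

Let $O_1=(O+O^\dagger)/2$ and $O_2=(O-O^\dagger)/2i$. By the parallelogram law,
$$\|(O_1-\operatorname{Re}z)\psi\|^2+\|(O_2-\operatorname{Im}z)\psi\|^2=\tfrac12V_F(Z).$$
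Let $\Pi_N$ be the projection onto at most $N$ particles. Measure the bounded observables $\Pi_NO_1\Pi_N$ and $\Pi_NO_2\Pi_N$ on the two copies. Use the outcomes as the real and imaginary parts of $\hat F$.

The particle number of $\psi$ has Poisson tails, and $O$ is a polynomial in the mode operators. Hence $\Pi_NO_j\Pi_N\psi\to O_j\psi$ uniformly over $\|Z\|_F\le1$. A large $N$ gives the claim. ∎

*Proof of Lemma 4.* Regard an index tuple as a map $i:[j]\to[d]$, and let $\chi$ be the cyclic shift of $[j]$. Wick's formula writes $\mathbb E|T|^2$ as a sum over permutations $\pi$ of $[j]$.

The permutation $\pi$ pairs $i$ with $i'$ when $i=i'\circ\pi$ and $i\circ\chi=i'\circ\chi\circ\pi$. Its contribution is therefore
$$\sum_ic(i)\,\overline{c(i\circ\pi^{-1})},$$
where the sum is over the maps $i$ that are constant on the cycles of $\pi'=\pi^{-1}\chi\pi\chi^{-1}$. Part (i) follows from the Cauchy–Schwarz inequality.

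For (ii), if $\pi'$ has $e$ cycles, the contribution has modulus at most $\|a\|_2^{2e}\|a\|_\infty^{2(j-e)}$. Each $\pi'$ arises from at most $j$ permutations $\pi$, since the centralizer of $\chi$ has order $j$. The generating function for permutations by number of cycles gives
$$\mathbb E|T|^2\le j\prod_{l=0}^{j-1}\big(\|a\|_2^2+l\|a\|_\infty^2\big).\qquad∎$$

## B Proof of Lemma 5

Identify $\mathcal H$ with $\mathbb R^N$, where $N=d^2$. Let $\varphi$ be the standard Gaussian density. For Hermitian $y,y'$, the coherent states satisfy $\langle ty|ty'\rangle=e^{-t^2|y-y'|^2/2}$.

**Step 1: reduction to a thermal state.** Define a map $J$ from $L^2(\mathbb R^N)$ to Fock space by
$$Jh=\int h(y)\sqrt{\varphi(y)}\,|ty\rangle\,dy.$$
Let $L_u$ be multiplication by the likelihood ratio $e^{\langle u,y\rangle-|u|^2/2}$. Then $\omega(u)=JL_uJ^\dagger$. The operator $\tau=J^\dagger J$ has kernel
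$$\sqrt{\varphi(y)\varphi(y')}\,e^{-t^2|y-y'|^2/2}=(2\pi)^{-N/2}\exp\Big(-\frac{|y+y'|^2}8-\frac{(1+4t^2)|y-y'|^2}8\Big).$$

Let $q\in(0,1)$ solve $q=t^2(1-q)^2$, and put $s^2=(1-q)/(1+q)$. Then $q\le t^2$ and $s^{-4}=1+4t^2$. Introduce the annihilation operators
$$\mathsf b_l=\frac{y_l}{2s}+s\frac\partial{\partial y_l},\qquad\text{so that}\quad y_l=s(\mathsf b_l+\mathsf b_l^\dagger).$$
By Mehler's formula, the kernel above is that of the thermal state
$$\tau=(1-q)^N\,q^{\sum_l\mathsf b_l^\dagger\mathsf b_l}.$$
The polar decomposition is $J=U\tau^{1/2}$, with $U$ an isometry. It therefore suffices to bound the trace norm of $\int\tau^{1/2}L_u\tau^{1/2}d\mu(u)$.

**Step 2: expanding the likelihood ratio.** Let $\bar n=q/(1-q)$, so that $s^2(2\bar n+1)=1$. For $u,w\in\mathbb R^N$, define
$$E(u,w)=e^{-s^2\bar n\langle u,w\rangle}\,e^{s\langle u,\mathsf b^\dagger\rangle}\,e^{s\langle w,\mathsf b\rangle}.$$
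Then $E(u,w)^\dagger=E(w,u)$, and the Baker–Campbell–Hausdorff formula gives $E(u,u)=L_u$. We use the standard identities
$$e^{\langle u,\mathsf b\rangle}e^{\langle u',\mathsf b^\dagger\rangle}=e^{\langle u,u'\rangle}e^{\langle u',\mathsf b^\dagger\rangle}e^{\langle u,\mathsf b\rangle},\qquad\operatorname{tr}\big(\tau\,e^{\langle u,\mathsf b^\dagger\rangle}e^{\langle w,\mathsf b\rangle}\big)=e^{\bar n\langle u,w\rangle}.$$
Since $s^2(1+\bar n)=1/(1+q)$ and $s^2\bar n=q/(1+q)$, they give
$$\operatorname{tr}\big(\tau\,E(u,w)^\dagger E(u',w')\big)=\exp\Big(\frac{\langle u,u'\rangle+q\langle w,w'\rangle}{1+q}\Big).\tag{10}$$

The same computation for complex arguments shows that $E(u,w)\tau^{1/2}$ is locally bounded in Hilbert–Schmidt norm. Its entries in the number basis are entire functions of $(u,w)$. So its Taylor series converges in that norm, uniformly on compact sets.

Let $E_{ij}(u)$ be the coefficient of $z_1^iz_2^j$ in $E(z_1u,z_2u)$, and put $E_{ij}=\int E_{ij}(u)\,d\mu(u)$. These operators are polynomials in $\mathsf b,\mathsf b^\dagger$, and $E_{ij}^\dagger=E_{ji}$. With convergence in trace norm,
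$$\int\tau^{1/2}L_u\tau^{1/2}d\mu(u)=\sum_{i,j\ge0}\tau^{1/2}E_{ij}\tau^{1/2}.$$
Compare coefficients in (10), and use $\iint\langle u,u'\rangle^kd\mu(u)\,d\mu(u')=\|\mu_k\|_2^2$. This gives
$$\|E_{ij}\tau^{1/2}\|_{\rm HS}^2=\frac{q^j\,\|\mu_{i+j}\|_2^2}{(1+q)^{i+j}\,i!\,j!}.\tag{11}$$

**Step 3: bounding each term.** We have $\|\tau^{1/2}\|_{\rm HS}=1$ and $q\le t^2$. By the Cauchy–Schwarz inequality and (11),
$$\|\tau^{1/2}E_{ij}\tau^{1/2}\|_1\le\frac{t^j\,\|\mu_{i+j}\|_2}{\sqrt{i!\,j!}}.$$
Taking the adjoint preserves the trace norm and exchanges $i$ with $j$. We may therefore replace $t^j$ by $t^{\max\{i,j\}}$. For $i+j=k$, this is at most $t^{\lceil k/2\rceil}$. Finally,
$$\sum_{i+j=k}\frac1{\sqrt{i!\,j!}}=\frac1{\sqrt{k!}}\sum_{i=0}^k\binom ki^{1/2}\le\frac{2^k}{\sqrt{k!}}.$$
Summing over $k$ proves the lemma. ∎

## C Proof of Lemma 9

Let $h(u)=f(u^2)$. This is $|u|^{4\alpha}$ for $\alpha\ne1$, and $-4u^4\log|u|$ for $\alpha=1$. Fix an integer $j>4\alpha$, and let $\Delta_\delta^j$ denote the $j$th finite difference with step $\delta>0$. By scaling,
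$$\Delta_\delta^jh(u)=\delta^{4\alpha}\,(\Delta_1^jh)(u/\delta).$$
For $\alpha=1$, scaling also produces a multiple of $u^4$, which the $j$th difference annihilates.

The function $\Delta_1^jh$ is bounded on $\mathbb R$, because $h$ is continuous and $h^{(j)}$ tends to zero at infinity. So the $j$th modulus of smoothness of $h$ is $O(\delta^{4\alpha})$.

Jackson's theorem [DL93, Chapter 7] bounds the error of best approximation on $[-1,1]$ by polynomials of degree $2L$, for large $L$, by a constant times this modulus at $\delta=1/L$. The error is thus $O(L^{-4\alpha})$. Since $h$ is even, the approximating polynomial can be taken even, and so has the form $Q(u^2)$ with $\deg Q\le L$. ∎

## D Proof of Lemma 10

Define
$$e_L=\inf_{\deg P\le L}\ \sup_{0\le x\le L^2}\frac{|f(x)-P(x)|}{1+x^r}.$$
We first show that $\liminf_{L\to\infty}e_L>0$.

Suppose not. Then along a subsequence there are polynomials $P_L$ of degree at most $L$ that converge to $f$ pointwise on $[0,\infty)$ and satisfy $|P_L(x)|\le C(1+x^r)$ on $[0,L^2]$.

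Let $I_L$ be the polynomial of degree less than $r$ that interpolates $P_L$ at $1,\dots,r$. Its coefficients are bounded independently of $L$. Hence the polynomials
$$Q_L(x)=\frac{P_L(x)-I_L(x)}{(x-1)\cdots(x-r)}$$
are uniformly bounded on $[r+1,L^2]$.

For this interval, $\varrho(z)+\varrho(z)^{-1}=2+O(L^{-2})$ uniformly on each compact subset of $\mathbb C$. Thus $\varrho(z)=1+O(1/L)$ there. By (B1), the $Q_L$ are uniformly bounded on compact sets, and so are the $P_L$.

By Montel's theorem, $f$ agrees on $[0,\infty)$ with an entire function. This is impossible, because for our values of $\alpha$ some derivative of $f$ is unbounded near zero. So there is $c>0$ with $e_L\ge c$ for all large $L$.

By the Hahn–Banach and Riesz representation theorems, there is a signed measure $\mu$ on $[0,L^2]$ that annihilates all polynomials of degree at most $L$ and satisfies
$$\int(1+x^r)\,d|\mu|=1,\qquad\int f\,d\mu=e_L.$$
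Its positive and negative parts have the same mass, which is at most $\frac12$. Add an atom at zero to each part to make it a probability measure. These are the laws of $\xi_0$ and $\xi_1$. ∎
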